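# Covariance estimation when most cells are outliers: a transition at decay exponent three in a Gaussian factor model

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds rule out consistent covariance estimation once cell-wise outliers are as frequent as clean cells. We determine how far these bounds can be improved in a Gaussian factor model with random loadings, whose eigenvalues decay like $l^{-\alpha}$ with $\alpha>1$. Each cell of an $n\times p$ dataset is independently clean, missing, or replaced by an independent outlier of unknown law. We prove a lower bound in operator norm for all $p\ge n$. When $p\ge n^{\max(1,2/\alpha)}$, we match it up to powers of $\log p$ in the error and in the sample size. The estimator uses exhaustive search and knows $\alpha$ and the probabilities of the three types of cell.

The answer changes form at $\alpha=3$. Suppose that a vanishing fraction $\delta$ of the cells is clean and that all the others are outliers. For $\alpha<3$, the optimal relative error is $n^{-1/2}+\min\{1,(\delta^2n)^{-\alpha/(3-\alpha)}\}$. For $\alpha\ge3$, it jumps from $n^{-1/2}$ to a constant as $\delta$ falls below $n^{-(\alpha-1)/(\alpha+1)}$.

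## 1 Introduction

A corrupted cell can do more harm than a missing one, because its position is unknown. Building on the cell-wise model of [2], Lounici and Pacreau [16] study both defects together. A cell is clean with probability $\delta$, an outlier with probability $\varepsilon(1-\delta)$, and missing otherwise. Their procedures discard suspicious cells and then debias the empirical covariance. Their benchmark is an oracle that discards exactly the outliers before debiasing.

Their minimax lower bound contains two terms, $\delta^{-1}\|\Sigma\|\sqrt{\mathbf r(\Sigma)/n}$ and $\varepsilon(1-\delta)/\delta$, where $\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|$. The first goes back to [15] and is attained in the absence of outliers [1]. The second does not decrease with $n$. It is proved with diagonal covariances, for which no feature helps to check another. The simulations in [16] use uniformly random eigenvectors and a decaying spectrum, so there the features are highly redundant. This raises two questions. How much contamination can such data tolerate? How much is lost by not knowing where the outliers are?

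For missing values alone, the benefit of incoherent low-rank structure is well established [4, 14, 22]. Robust PCA recovers an exactly low-rank matrix from dense errors with random signs [10]. Consistency under additive symmetric noise with a vanishing fraction of inliers is proved in [7]. In noiseless $d$-dimensional regression with oblivious contamination and inlier fraction $\delta$, about $d/\delta$ samples suffice, while there is evidence that efficient algorithms must pay a factor $\delta^{-2}$ [8].

These results concern a signal of prescribed rank or dimension. With a decaying spectrum, the components that have not been learned act as noise, and this noise hides the clean cells among the outliers. The number of learnable components therefore becomes part of the problem. To our knowledge, its effect on the optimal risk has not been determined.

**Contributions.** We consider random eigenvectors and polynomially decaying eigenvalues.

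- Theorem 1 gives a lower bound, free of logarithms, for all $p\ge n$ and all $\delta,\varepsilon$. It holds for Gaussian outliers of known law.
- Theorem 2 matches it up to logarithms for arbitrary unknown outlier laws, provided $p\ge n^{\max(1,2/\alpha)}$. The estimator knows $\alpha,\delta,\varepsilon$ and is not computationally efficient.

In this model the complete-data rate therefore survives, up to logarithms, even when the proportion of outliers tends to one. The debiasing oracle of [16] can be beaten by a power of $n$ without knowing any outlier position. The table gives the thresholds for $\varepsilon=1$, $\delta=n^{-b}$ and $p$ polynomial in $n$, in the range of Theorem 2.

| Setting | Rate $n^{-1/2+o(1)}$ for $b$ below | No consistent estimator for $b$ above |
|---|---|---|
| $1<\alpha<3$ | $3(\alpha-1)/(4\alpha)$ | $1/2$ |
| $\alpha\ge3$ | $(\alpha-1)/(\alpha+1)$ | $(\alpha-1)/(\alpha+1)$ |
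| Outlier positions known | $(\alpha-1)/\alpha$ | $1$ |

## 2 Random loadings and cell-wise contamination setting

**Clean data.** Fix $\alpha>1$, and let $\lambda_l=l^{-\alpha}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Let $Z\in\mathbb R^{n\times p}$ and $G\in\mathbb R^{p\times p}$ be independent standard Gaussian matrices, with rows $z_i$ and $g_j$. Set
$$\theta_j=\Lambda^{1/2}g_j,\qquad X_{ij}=\langle z_i,\theta_j\rangle,\qquad \Sigma=G\Lambda G^\top .$$
Given $G$, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvectors of $\Sigma$ are Haar distributed. With probability tending to one as $p\to\infty$, its $l$th eigenvalue is of order $p\,l^{-\alpha}$ for all $l\le p/2$, and $\mathbf r(\Sigma)$ is bounded.

**Cell-wise contamination.** Let $\delta\in(0,1]$, $\varepsilon\in[0,1]$ and $\eta=\varepsilon(1-\delta)$. We observe
$$Y_{ij}=\begin{cases}X_{ij}&\text{with probability }\delta,\\ \xi_{ij}\sim Q_j&\text{with probability }\eta,\\ \text{missing}&\text{otherwise.}\end{cases}$$
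The types of the cells and the $\xi_{ij}$ are mutually independent, and independent of $(Z,G)$. Missing cells are recognisable, and outliers carry no label. We study the normalised risk
$$\mathcal R=\inf_{\widehat\Sigma}\ \sup_{Q_1,\dots,Q_p}\ \frac1p\Big(\mathbb E\|\widehat\Sigma-\Sigma\|^2\Big)^{1/2}.$$
The expectation includes $G$. Estimators may be randomised and may depend on $\alpha,\delta,\varepsilon$. Revealing the outlier positions amounts to setting $\varepsilon=0$.

**Notations.** The operator, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. Sets in subscripts denote restrictions, and $[b\pm h]=[b-h,b+h]$. Constants $c,C,C_0,\dots$ are positive and depend only on $\alpha$.

## 3 Optimal estimation with unlabelled outliers

Both bounds involve the following nondecreasing function of $m>0$:
$$\kappa(m)=\max\Big(\{1\}\cup\big\{k\in[1,\delta m]:\ \eta\,k^{(3-\alpha)/2}\le\delta^2m\big\}\Big).\tag{1}$$

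Informally, $\kappa(n)$ is the number of factors that can be learned. The first $k$ factors predict a cell within $s=k^{(1-\alpha)/2}$. Windows of that width around the predictions contain about $\delta n$ clean cells and $\eta sn$ outliers per column. To fit $k$ parameters, the clean count must exceed fluctuations of size $\sqrt{kn(\delta+\eta s)}$. This gives the two constraints in (1).

**Minimax lower bound.**

**Theorem 1.** *Let $\alpha>1$ and $p\ge n\ge3$. In the setting of Section 2, for all $\delta$ and $\varepsilon$,*
$$\mathcal R\ge c\Big(n^{-1/2}+\kappa(Cn)^{-\alpha/2}\Big).$$
*The bound holds even if every $Q_j$ is known to be $\mathcal N(0,\tau^2)$, with $\tau^2=40\sum_{l\ge1}l^{-\alpha}$.*

*Sketch of proof.* We reveal $Z$, which turns each column into a contaminated regression. We compare it with a column whose observed cells are all outliers. In the second moment of the likelihood ratio, two possible clean sets that share $t$ cells are controlled by the factors of index about $t$. For $K$ of order $\kappa(Cn)$, this shows that the first $K$ loadings cannot be located more precisely than $\sqrt{\lambda_K}$ on average. A symmetry transfers the uncertainty to the first loading, and a posterior resampling argument transfers it to $\Sigma$. Appendix B gives the full proof. ∎

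**Non-asymptotic upper bound in operator norm.**

**Theorem 2.** *Let $\alpha>1$, $n\ge3$ and $p\ge n^{\max(1,2/\alpha)}$. In the setting of Section 2, for all $\delta$ and $\varepsilon$, and with $D=C(\log p)^C$,*
$$\mathcal R\le D\Big(n^{-1/2}+\kappa(n/D)^{-\alpha/2}\Big).$$

No moment, symmetry or density assumption is made on the $Q_j$. The estimator searches for low-rank predictions that match more cells than chance would explain. It then debiases the residuals inside a narrow window. See Appendix A.

**The transition at $\alpha=3$.** For $\alpha<3$, the second constraint in (1) becomes harder to meet as $k$ grows, and
$$\kappa(m)=1\vee\min\big\{\delta m,\ (\delta^2m/\eta)^{2/(3-\alpha)}\big\}.$$
For $\alpha\ge3$ it does not. Then $\kappa(m)=1\vee\delta m$ if $\eta\le\delta(\delta m)^{(\alpha-1)/2}$, and $\kappa(m)=1$ otherwise. Thus, for $\alpha\ge3$ and up to logarithms, outliers either cost no more than missing values or prevent consistent estimation altogether.

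**Corollary 1.** *Fix $\alpha>1$, $b\in(0,1)$ and $a\ge\max(1,2/\alpha)$. Let $\varepsilon=1$, $\delta=n^{-b}$, $p=\lceil n^a\rceil$ and $n\to\infty$.*

1. *If $\alpha<3$, then $\mathcal R=n^{-\gamma+o(1)}$ with $\gamma=\min\big\{\frac12,\frac{\alpha(1-2b)_+}{3-\alpha}\big\}$. Moreover, $\mathcal R$ stays bounded away from zero if $b\ge1/2$.*
2. *If $\alpha\ge3$, then $\mathcal R=n^{-1/2+o(1)}$ for $b<\frac{\alpha-1}{\alpha+1}$, and $\mathcal R$ stays bounded away from zero for $b>\frac{\alpha-1}{\alpha+1}$.*

*Proof.* Insert the formulas for $\kappa$ in Theorems 1 and 2. The constraint $k\le\delta m$ determines the exponent of $\kappa$ only if $b\le\frac{\alpha-1}{\alpha+1}$. In that case $(\delta n)^{-\alpha/2}\le n^{-1/2}$. ∎

For $\alpha>3$, the favourable range includes values $\delta\ll n^{-1/2}$. There, most pairs of features are never clean in the same sample.

**Comparison with the debiasing oracle.** Let $d_{ij}$ indicate the clean cells. The oracle $\widehat\Sigma^{\rm or}$ of [16] averages the matrices $M_i$ with off-diagonal entries $\delta^{-2}d_{ij}d_{il}X_{ij}X_{il}$ and diagonal entries $\delta^{-1}d_{ij}X_{ij}^2$. Condition on $\Sigma$ and let $u$ be a leading unit eigenvector. Then
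$$\mathbb E\big[(M_iu)_j\mid X,d_{ij}\big]=\delta^{-1}d_{ij}X_{ij}\langle X_i,u\rangle .$$
Jensen's inequality and the Gaussian fourth-moment formula give $\operatorname{Var}((M_iu)_j)\ge\Sigma_{jj}\|\Sigma\|/\delta$. Summing over $j$,
$$\mathbb E\|\widehat\Sigma^{\rm or}-\Sigma\|^2\ge\frac{\|\Sigma\|\operatorname{tr}\Sigma}{\delta n}.$$
Its normalised risk is therefore at least $c(\delta n)^{-1/2}$. Wherever Corollary 1 gives the rate $n^{-1/2+o(1)}$, this is worse by a factor of at least $n^{b/2-o(1)}$.

## 4 Conclusion and future work

In the random factor model, equation (1) gives the joint cost of missing values and independent outliers, up to logarithms. The upper bound remains open for $1<\alpha<2$ and $n\le p<n^{2/\alpha}$, and we have not treated $p<n$. It would also be useful to know which rates are attainable in polynomial time. By analogy with [8], we expect a computational obstruction when $\varepsilon=1$, $\alpha>3$ and $\delta\ll n^{-1/2}$, but we do not prove one.

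## A Proof of the upper bound

Several ingredients have precedents. Counting matches is the principle of [9]. Our flat subspaces are variants of those in [13, 14], and fitting a large submatrix before repairing it by regression follows [14]. Lemma 3 is a rank-sparsity argument in the spirit of [6]. The last step is a localised form of augmented inverse probability weighting [18].

### A.1 Reduction to estimating the clean data

Put $\ell=\log p$, and write $A\lessapprox B$ for $A\le C\ell^CB$.

**Proposition 1.** *There is $D_0=C\ell^C$ with the following property. Let $p\ge n$, and suppose that $3n$ samples are observed. Let $k$ be an integer, put $s=k^{(1-\alpha)/2}$ and $\nu=\delta+\eta s$, and assume*
$$k\ge D_0,\qquad D_0\,k\nu\le\delta^2n.\tag{2}$$
*Then there is an estimator $\widetilde X$ of the matrix $X^{\rm test}$ formed by the last $n$ rows of $X$ such that, for all $Q_1,\dots,Q_p$, with probability $1-O(p^{-2})$,*
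$$\|\widetilde X-X^{\rm test}\|\lessapprox\sqrt{np}\,\Big(k^{-\alpha/2}+\sqrt{k^{2-\alpha}/p}\Big).$$

*Proof of Theorem 2.* Let $\kappa=\kappa(n/D_1)$, where $D_1$ is a large constant multiple of $D_0$. Take $k=\lfloor\kappa\rfloor$ if $\alpha\ge2$, and $k=\lfloor\kappa\wedge n^{1/\alpha}\rfloor$ otherwise. In both cases
$$k^{2-\alpha}/p\le1/n,\qquad k^{-\alpha/2}\le C(\kappa^{-\alpha/2}+n^{-1/2}).$$
If $k<D_0$, the zero estimator suffices, since its risk is at most $C$.

Otherwise, (1) implies (2) with $n'=\lfloor n/3\rfloor$ in place of $n$. Let $\widehat\Sigma=\widetilde X^\top\widetilde X/n'$, and let $\Sigma_{n'}$ be the empirical covariance of $X^{\rm test}$. Lemma 1(a) below gives $\|X^{\rm test}\|\lessapprox\sqrt{np}$. Hence, with probability $1-O(p^{-2})$,
$$\|\widehat\Sigma-\Sigma_{n'}\|\lessapprox p\,(k^{-\alpha/2}+n^{-1/2}),\qquad\|\widehat\Sigma\|\lessapprox p.$$
Replace $\widehat\Sigma$ by zero when the second bound fails. Since $\mathbb E\|\Sigma\|^4\le Cp^4$, the exceptional event contributes $\lessapprox p\le p^2/n$ to the mean squared error. Finally,
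$$\mathbb E\|\Sigma_{n'}-\Sigma\|_F^2\le2\,\mathbb E(\operatorname{tr}\Sigma)^2/n'\le Cp^2/n.$$
As $\kappa(\cdot)$ is nondecreasing, the theorem follows for a large enough $D\ge D_1$. ∎

### A.2 Tools and definitions

We now prove Proposition 1. The factors hidden in $\lessapprox$ will not depend on $D_0$, which is chosen last. "With high probability" (w.h.p.) means with failure probability $O(p^{-10})$. We use $O(p^2)$ such events. Note that (2) gives $D_0k\le\delta n$.

Split the rows into control, training and test sets $I_0,I_1,I_2$, each of size $n$. Split the columns into halves $J_1,J_2$. Give every cell an independent Bernoulli$(1/2)$ mark $o_{ij}$. A bar denotes restriction to the first $k$ factors, and $L_{ij}=\langle\bar z_i,\bar\theta_j\rangle$.

Given $G$, the non-missing values in column $j$ follow the sub-probability measure
$$P_j=\delta\,\Gamma_j+\eta\,Q_j,\qquad\Gamma_j=\mathcal N(0,\|\theta_j\|_2^2).$$
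Its empirical version is $\widehat P_j(A)=n^{-1}\#\{i\in I_0:Y_{ij}\in A\}$.

Call a subspace of $\mathbb R^N$ *flat* if it has dimension at most $k$ and all its vectors satisfy
$$\|x_A\|_2^2\le C_0\,\frac{k+\ell|A|}{N}\,\|x\|_2^2\qquad\text{for all }A\subset[N].\tag{3}$$
Here $C_0$ is a large constant, and we will always have $n/3\le N\le p$. Put $\omega=1/(32C_0\ell)$ and $\beta=\omega^2/48$. For $x$ in a flat subspace and $|A|\le\omega N$,
$$\|x_A\|_2\le\tfrac14\|x\|_2,\qquad\text{and hence}\qquad\|x\|_2\le\tfrac32\sqrt N\,\max_{i\notin A}|x_i|.\tag{4}$$

**Lemma 1.** *The following hold w.h.p.*

*(a) $\max|X_{ij}|\lessapprox1$, $\ \max|X_{ij}-L_{ij}|\lessapprox s$, and $\max_j\|\theta_j\|_2^{-1}\lessapprox1$.*

*(b) Each of $\bar Z_{I_1},\bar G_{J_1},\bar G_{J_2}$ has a flat column space. After at most $\omega N$ of its $N$ rows are deleted, its least singular value is still at least $\sqrt N/3$.*

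*(c) For all $j$ and all intervals $A$, $\ |\widehat P_j(A)-P_j(A)|\le C\big(\sqrt{P_j(A)\ell/n}+\ell/n\big)$. In particular, each of $\widehat P_j(A)$ and $P_j(A)$ is at most twice the other plus $C\ell/n$.*

*(d) For any prescribed $h\lessapprox s$, the array $\widehat P_j([X_{ij}\pm h])$ has row sums $\lessapprox\nu p$ and column sums $\lessapprox\nu n$.*

*Proof.* (a) The first two bounds follow from Bernstein's inequality for the sums $\sum_l\sqrt{\lambda_l}z_{il}g_{jl}$, using $\sum_{l>k}\lambda_l\le Cs^2$. For the third, $\|\theta_j\|_2^2$ dominates $m^{-\alpha}\chi^2_m$ with $m=\lceil C\ell\rceil$, and $\chi_m^2\ge1$ w.h.p. The same bound holds for $z_i^\top\Lambda z_i$.

(b) An $a\times k$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt k+t$, and least singular value at least $\sqrt a-\sqrt k-t$, except with probability $2e^{-t^2/2}$ [21]. Apply the first bound to every row set $A$ with $t=C\sqrt{|A|\ell}$. Apply the second to the whole matrix to get a least singular value of at least $\sqrt N/2$. This proves (3), and (4) gives the remaining claim.

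(c) This is the relative Vapnik–Chervonenkis deviation inequality [3, Theorem 5.1] for intervals, applied given $G$.

(d) Given $z_i$, the variables $Q_j([X_{ij}\pm h])$, $j\in[p]$, are independent and lie in $[0,1]$. Since $\int Q_j([x\pm h])\,dx=2h$, their means are at most $h/\sqrt{z_i^\top\Lambda z_i}\lessapprox s$. By Bernstein's inequality their sum is $\lessapprox sp+1$. Conditioning on $\theta_j$ instead gives column sums $\lessapprox sn+1$. Conclude with $P_j(A)\le\delta+\eta Q_j(A)$, part (c), and $1/n\le\delta$. ∎

We say that an array $b$ *misses* the cell $(i,j)$ at tolerance $h$ if $|b_{ij}-X_{ij}|>h$.

**Lemma 2 (matching).** *Let $\mathcal U$ be $I_1\times J_1$, or $I_1\times\{j\}$, or $\{i\}\times J_2$ with $i\in I_2$. Put $N=|\mathcal U|$ and prescribe $h\lessapprox s$. Let $\mathcal B$ be a family of arrays on $\mathcal U$, built without using the observations or marks in $\mathcal U$, with $\log|\mathcal B|\lessapprox kN/n$. One can select $\widehat b\in\mathcal B$ from the data so that, w.h.p., it misses at most $6\beta N$ more cells than the best member of $\mathcal B$.*

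*Proof.* By Lemma 1(d) and Markov's inequality, there is a deterministic $\bar\nu\lessapprox\nu$ such that $\widehat P_j([X_{ij}\pm2h])>\bar\nu$ on at most $\beta N$ cells of $\mathcal U$. Write $A_{ij}=[b_{ij}\pm h]$, and let $\widehat b$ maximise
$$\operatorname{sc}(b)=2\sum_{(i,j)\in\mathcal U}o_{ij}\,\mathbf 1\{\widehat P_j(A_{ij})\le\bar\nu\}\Big(\mathbf 1\{Y_{ij}\in A_{ij}\}-\widehat P_j(A_{ij})\Big).$$
Condition on $Z$, $G$ and everything outside $\mathcal U$. The last bracket has mean
$$\delta\,\mathbf 1\{X_{ij}\in A_{ij}\}-\delta\,\Gamma_j(A_{ij})+(P_j-\widehat P_j)(A_{ij}).$$
Suppose that $\widehat P_j(A_{ij})\le\bar\nu$. By Lemma 1(a,c), the last two terms have total size $\lessapprox\delta s+\sqrt{\nu/n}+1/n$. By (2), this is at most $\beta\delta$ for large $D_0$.

If $X_{ij}\in A_{ij}$, then $A_{ij}\subset[X_{ij}\pm2h]$. The threshold therefore removes at most $\beta N$ such cells. Writing $m(b)$ for the number of cells not missed, we get
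$$|\mathbb E\operatorname{sc}(b)-\delta m(b)|\le2\beta\delta N.$$

The summands are independent and bounded, with variances $\lessapprox\nu$. Bernstein's inequality and a union bound give, w.h.p.,
$$\max_{b\in\mathcal B}|\operatorname{sc}(b)-\mathbb E\operatorname{sc}(b)|\lessapprox N\big(\sqrt{k\nu/n}+k/n\big)\le2\delta N/\sqrt{D_0}.$$
For large $D_0$, the left side is at most $\beta\delta N$. Thus $|\operatorname{sc}(b)-\delta m(b)|\le3\beta\delta N$ for all $b\in\mathcal B$. ∎

**Lemma 3.** *Let $A,A'$ be $N_1\times N_2$ matrices. Suppose that the column space of $A$ and the row space of $A'$ are flat, and that $|A_{ij}-A'_{ij}|>2h$ on at most a fraction $6\beta$ of the cells. Then there are sets $I,J$, determined by $A-A'$ and each omitting at most a fraction $\omega/8$ of the indices, such that*
$$\|(A-A')_{IJ}\|_F\le8h\sqrt{N_1N_2}.$$

*Proof.* Call a cell bad if $|A_{ij}-A'_{ij}|>2h$. Keep the rows and columns in which the fraction of bad cells is at most $\omega$. Markov's inequality gives the sizes of $I$ and $J$.

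Write $(A-A')_{IJ}=S+R$, where $S$ carries the bad cells. Then $\|R\|_F\le2h\sqrt{N_1N_2}$. Let $\Pi$ and $\Pi'$ project onto the column space of $A_{IJ}$ and the row space of $A'_{IJ}$. By (4), a unit vector in either space has norm at most $1/\sqrt{15}<1/3$ on any set of at most $\omega N_1$, respectively $\omega N_2$, coordinates. Applying this to each column and each row of $S$ gives
$$\|\Pi S\|_F\le\tfrac13\|S\|_F,\qquad\|S\Pi'\|_F\le\tfrac13\|S\|_F.$$
Since $\Pi^\perp(S+R)\Pi'^\perp=0$, it follows that $\|S\|_F\le\frac23\|S\|_F+\|R\|_F$. Hence $\|S+R\|_F\le4\|R\|_F$. ∎

### A.3 Proof of Proposition 1

The tolerances $h_1,h_2,h_3,\rho,h$ below are deterministic, are chosen in this order, and are all $\lessapprox s$.

**Step 1: a training block.** Consider the matrices on $I_1\times J_1$ with flat row and column spaces and Frobenius norm at most $p^2$. This set contains $L_{I_1J_1}$. Its members have rank at most $k$, so by [5, Lemma 3.1] it contains an $s$-net of size at most $(Cp^2/s)^{k(n+p+1)}$.

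Apply Lemma 2 to this net, with $h_1\ge s+\max|X_{ij}-L_{ij}|$. Some candidate misses no cell, so the output $L'$ misses at most a fraction $6\beta$. Lemma 3 gives sets $I\subset I_1$ and $J\subset J_1$, unknown to the estimator, such that
$$\|(L-L')_{IJ}\|_F\lessapprox s\sqrt{np}.\tag{5}$$
Let $E$ be the column space of $L'$.

**Step 2: every column of $J_2$.** For $j\in J_2$, put $w_j=\bar G_J(\bar G_J^\top\bar G_J)^{-1}\bar g_j$. Then $L_{I_1j}=L_{I_1J}w_j$. The Gaussian vector $\bar g_j$ is independent of Step 1. So (5), Lemma 1(b) and Gaussian concentration show that, w.h.p., the vector $y_j^*=L'_{I_1J}w_j\in E$ satisfies
$$\|(y_j^*-X_{I_1j})_I\|_2\lessapprox s\sqrt n,\qquad\|y_j^*\|_2\le p^3.$$

Apply Lemma 2 on $I_1\times\{j\}$ to an $s$-net of the ball of radius $p^3$ in $E$. For a suitable $h_2$, the net point nearest to $y_j^*$ misses at most $(\omega/8+\beta)n$ cells. The output $y_j$ therefore differs from that point by at most $2h_2$ outside a set of $(\omega/4+8\beta)n\le\omega n$ coordinates. Both vectors lie in $E$, so (4) yields
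$$\max_{j\in J_2}\|(y_j-L_{I_1j})_I\|_2\lessapprox s\sqrt n.$$

Next choose a matrix $L''$ on $I_1\times J_2$ with flat row space $F$, and a set $I'\subset I_1$ omitting at most $\omega n/8$ rows, so that
$$\max_{j\in J_2}\|(y_j-L''_{I_1j})_{I'}\|_2$$
is within $s$ of its infimum. The pair $(L_{I_1J_2},I)$ is admissible. Hence, on $I''=I\cap I'$, every column of $L-L''$ has norm $\lessapprox s\sqrt n$.

For the analysis, define $\theta''_j=(\bar Z_{I''})^+L''_{I''j}$, where $+$ denotes the pseudo-inverse. Lemma 1(b) gives
$$\max_{j\in J_2}\|\theta_j''-\bar\theta_j\|_2\lessapprox s,\qquad\big(\langle z,\theta''_j\rangle\big)_{j\in J_2}\in F\quad\text{for all }z\in\mathbb R^k.\tag{6}$$

**Step 3: predictions for the test rows.** For $i\in I_2$, let $x_i^*=(\langle\bar z_i,\theta_j''\rangle)_{j\in J_2}\in F$. Since $z_i$ is independent of Steps 1 and 2, (6) and Lemma 1(a) give, w.h.p., $|x^*_{ij}-X_{ij}|\le h_3-s$ for a suitable $h_3$.

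Apply Lemma 2 on $\{i\}\times J_2$, at tolerance $h_3$, to an $s$-net of the ball of radius $p^3$ in $F$. Some candidate misses no cell. By (4), the output $b_i$ satisfies $\|b_i-x_i^*\|_2\le\rho\sqrt p$, with $\rho=4h_3$.

Set $h=h_3+C\rho\sqrt\ell$. Consider all arrays $B$ on $I_2\times J_2$ with rows $B_i\in F$ and $\|B_i-b_i\|_2\le\rho\sqrt p$. Choose one that minimises the largest row or column sum of $\widehat P_j([B_{ij}\pm2h])$. The array $x^*$ is admissible, and $[x^*_{ij}\pm2h]\subset[X_{ij}\pm3h]$. By Lemma 1(c,d),
$$\text{all row and column sums of }\ \pi_{ij}:=P_j([B_{ij}\pm2h])\ \text{ are }\lessapprox\nu p.\tag{7}$$

Apply (3) to the $k$ largest coordinates of $B_i-x_i^*\in F$. Together they have norm at most $C\rho\sqrt{k\ell}$, so every other coordinate is at most $C\rho\sqrt\ell$. Consequently the residuals $R_{ij}=X_{ij}-B_{ij}$ satisfy
$$\sum_{j\in J_2}R_{ij}^2\,\mathbf 1\{|R_{ij}|>h\}\lessapprox ks^2\qquad\text{for every }i\in I_2.\tag{8}$$

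**Step 4: debiasing inside the window.** Let $M=\lceil1/(\alpha-1)\rceil$. Let $\phi$ equal $x$ on $[-1,1]$, a polynomial on $(1,2]$, and zero elsewhere. Choose the polynomial so that $\int x^m\phi(x)\,dx=0$ for $0\le m<M$. Put $\psi(x)=h\phi(x/h)$ and $\psi_{ij}(y)=\psi(y-B_{ij})$, with value zero on a missing cell.

The observations in $I_2\times J_2$ with $o_{ij}=0$ have not been used. On these cells, define
$$\widetilde X_{ij}=B_{ij}+\frac1\delta\Big(\psi_{ij}(Y_{ij})-\int\psi_{ij}\,d\widehat P_j\Big).$$
Let $\mathbb E'$ integrate over the contamination of these cells, with everything else fixed. Since $\mathbb E'\psi_{ij}(Y_{ij})=\delta\psi(R_{ij})+\eta\int\psi_{ij}\,dQ_j$, we have
$$\widetilde X_{ij}-X_{ij}=\big(\psi(R_{ij})-R_{ij}\big)+\frac{\psi_{ij}(Y_{ij})-\mathbb E'\psi_{ij}(Y_{ij})}{\delta}+\frac1\delta\int\psi_{ij}\,d(P_j-\widehat P_j)-\int\psi_{ij}\,d\Gamma_j .$$
We bound the four arrays in turn, setting them to zero on the other cells.

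1. The first vanishes where $|R_{ij}|\le h$, and is at most $C|R_{ij}|$ elsewhere. By (8), its Frobenius norm is $\lessapprox s\sqrt{nk}$.

2. The second has independent centred entries, bounded by $Ch/\delta$, with variances at most $Ch^2(\delta+\pi_{ij})/\delta^2$. The matrix Bernstein inequality [19] bounds its operator norm, w.h.p., by $C(\sqrt{v\ell}+h\ell/\delta)$, where $v$ is the largest row or column sum of the variances. By (7), this is $\lessapprox s\sqrt{\nu p}/\delta$.

3. The function $\psi_{ij}$ has total variation at most $Ch$ and is supported in $[B_{ij}\pm2h]$. Integration by parts and Lemma 1(c) bound each entry of the third array by $Ch\delta^{-1}(\sqrt{\pi_{ij}\ell/n}+\ell/n)$. By (7), its Frobenius norm is $\lessapprox s\sqrt{\nu p}/\delta$.

4. Expand the density of $\Gamma_j$ around $B_{ij}$ and use the vanishing moments of $\phi$. Each entry of the fourth array is at most $Ch^{M+2}\|\theta_j\|_2^{-M-1}\lessapprox s/\sqrt k$. Its Frobenius norm is thus $\lessapprox s\sqrt{np/k}$.

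By (2), $\nu/\delta^2\le n/k$. The sum of the four arrays therefore has operator norm
$$\lessapprox s\sqrt{np/k}+s\sqrt{nk}=\sqrt{np}\,\Big(k^{-\alpha/2}+\sqrt{k^{2-\alpha}/p}\Big).$$
Repeat the construction with the marks reversed, with $J_1$ and $J_2$ exchanged, and with both changes. The four sets of estimated cells partition $I_2\times[p]$. The triangle inequality completes the proof. ∎

## B Proof of the lower bound

Throughout, $Q_j=Q=\mathcal N(0,\tau^2)$, with density $q$. We use a $\chi^2$ version of Fano's method [11]. Truncated second moments were used for all-or-nothing transitions in sparse regression in [17].

### B.1 The complete-data term

Let $U$ be the rotation by angle $t=c/\sqrt n$ in the first two coordinates. The matrices $G$ and $GU$ have the same law. Given $G$, the corresponding clean samples are the images under $G$ of samples from $\mathcal N(0,\Lambda)$ and $\mathcal N(0,U\Lambda U^\top)$. The Kullback–Leibler divergence between the two observed datasets is therefore at most $Cnt^2\le1/2$.

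The two covariances differ in norm by at least $(1-2^{-\alpha})\sigma^2\sin t$, where $\sigma$ is the least singular value of the first two columns of $G$. Apply Le Cam's two-point bound [20, Chapter 2] given $G$, and average using $\mathbb E\sigma^4\ge cp^2$. This gives
$$\mathcal R\ge c\,n^{-1/2}.\tag{9}$$

### B.2 Reduction to one column

Let $\theta\sim\mathcal N(0,\Lambda)$, and let $y$ be the contaminated version of $Z\theta$. Superscripts denote coordinates. Put
$$v=\mathbb E\operatorname{Var}\big(\theta^{(1)}\mid Z,y\big).$$

**Lemma 4.** $\mathcal R^2\ge c\,v$.

*Proof.* Given $Z$, the pairs formed by $\theta_j$ and column $j$ of $Y$ are i.i.d. Draw $\theta'_j$ independently from the posterior of $\theta_j$ given $(Z,Y)$, and set $\Sigma'_{jl}=\langle\theta'_j,\theta'_l\rangle$. The pairs $(\Sigma',Y)$ and $(\Sigma,Y)$ have the same law. So every estimator satisfies
$$\mathbb E\|\Sigma-\Sigma'\|^2\le4\,\mathbb E\|\widehat\Sigma-\Sigma\|^2.$$

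Let $a_j=\theta_j+\theta'_j$, $b_j=\theta_j-\theta'_j$ and $V=\mathbb E[\operatorname{Cov}(\theta\mid Z,y)\mid Z]$. Then $0\preceq V\preceq\Lambda\preceq I$ and $\mathbb EV_{11}=v$. Given $Z$,
$$\mathbb E\,b_jb_j^\top=2V,\qquad\mathbb E\,a_ja_j^\top=4\Lambda-2V,\qquad\mathbb E\,a_jb_j^\top=0.$$
Also $(\Sigma-\Sigma')_{jl}=\frac12(\langle a_j,b_l\rangle+\langle b_j,a_l\rangle)$.

Split $[p]$ into halves $J_1,J_2$ of sizes $p_1,p_2$, and put
$$H=\sum_{j\in J_1,\ l\in J_2}b_j^{(1)}(\Sigma-\Sigma')_{jl}\,a_l^{(1)}.$$
Conditional independence of the columns gives
$$\mathbb E[H\mid Z]=p_1p_2\big(4V_{11}-2(V^2)_{11}\big)\ge2p_1p_2V_{11},$$
$$\mathbb E\Big[\sum_{j\in J_1}(b_j^{(1)})^2\sum_{l\in J_2}(a_l^{(1)})^2\Big]\le8p_1p_2v .$$
By the Cauchy–Schwarz inequality, $(2p_1p_2v)^2\le8p_1p_2v\ \mathbb E\|\Sigma-\Sigma'\|^2$. Thus $\mathbb E\|\Sigma-\Sigma'\|^2\ge p_1p_2v/2$. ∎

### B.3 Hypothesis construction

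Let $C_1\ge2500$ be a constant fixed below, and let $\kappa=\kappa(C_1n)$. By (9), we may assume that $n$ exceeds a large constant and that $\kappa\le n^{1/\alpha}$.

Since $k^{(3-\alpha)/2}\le k$ for $k\ge1$, definition (1) gives $\kappa\ge C_1\delta^2n$. Hence $\delta\le1/50$. Put $K=\lfloor\kappa\rfloor+2$. Then
$$3\le K\le3\kappa,\qquad5\max(K,10\delta n)\le p.\tag{10}$$
By Lemma 4, it suffices to prove $v\ge c\lambda_K$.

Write the first $K$ coordinates of $\theta$ as $w+u$, with independent vectors
$$u\sim\mathcal N(0,\lambda_KI_K),\qquad w\sim\mathcal N\big(0,\operatorname{diag}(\lambda_l-\lambda_K)_{l\le K}\big).$$
Let $\widehat u=\mathbb E[u\mid w,Z,y]$. Revealing $w$ can only decrease the Bayes risk, so $v\ge\mathbb E(u^{(1)}-\widehat u^{(1)})^2$. Let $O\subset[n]$ index the non-missing cells of $y$, and let $S\subset O$ index the clean ones.

Suppose first that $K>C_1\delta n$. Reveal also $S$ and the coordinates of $\theta$ beyond $K$. The data then give $|S|$ linear measurements of the isotropic vector $u$, in isotropic directions. Therefore $v\ge\lambda_K(1-\delta n/K)\ge\lambda_K/2$, as required.

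From now on, $K\le C_1\delta n$. Every $t\in[K,C_1\delta n]$ exceeds $\kappa$, and so violates the second constraint in (1). With $\mu=\delta^2n/(\delta+\eta)$, this gives
$$\mu\,t^{(\alpha-1)/2}\le t/C_1\qquad\text{for }K\le t\le C_1\delta n.\tag{11}$$

### B.4 The second moment

Let $\mathcal G=\{\|\theta\|_2\le\tau/2,\ |S|\le10\delta n\}$. Markov's inequality gives $\mathbb P(\mathcal G)\ge0.8$. Define a reference law $\mathbb P_0$ by keeping the law of $(w,u,Z,O)$ and drawing the entries of $y_O$ independently from $Q$.

For $T\subset[n]$ with $|T|\le10\delta n$, let $f_T$ be the density of the sub-probability measure
$$A\longmapsto\mathbb P\big(Z_T\theta\in A,\ \|\theta\|_2\le\tau/2\ \big|\ w,u,Z\big).$$
It exists almost surely by (10). Let $q_T$ be the product density of $Q$ on $\mathbb R^T$. The law of $(w,u,Z,y)$ restricted to $\mathcal G$ has the following density with respect to $\mathbb P_0$:
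$$\mathcal L=\sum_{S\subset O,\ |S|\le10\delta n}\mathbb P(S\mid O)\,\frac{f_S(y_S)}{q_S(y_S)}.$$

**Lemma 5.** *If $C_1$ is large enough, then $\mathbb E_0\mathcal L^2\le2e^K$.*

*Proof.* Expand the square, using two sets $S,S'$ that are independent given $O$. Integrating out the coordinates outside $T=S\cap S'$ leaves $\int f_T^2/q_T$.

The set $T$ is independent of $(\theta,w,u,Z)$. Before truncation, $|T|$ is binomial with mean $\mu$, so $\mathbb P(|T|=t)\le\mu^t/t!$. Only $t\le10\delta n$ contributes, and the term $t=0$ is at most one.

Fix $T$ of size $t\ge1$, and put $r=K\vee t$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\int\frac{f_T^2}{q_T}\le\Big(\mathbb E\|f_T\|_\infty^2\Big)^{1/2}\Big(\mathbb E\big[q_T(Z_T\theta)^{-2}\,\mathbf 1\{\|\theta\|_2\le\tau/2\}\big]\Big)^{1/2}.$$
Given $\theta$, the coordinates of $Z_T\theta$ are independent Gaussians of variance $\|\theta\|_2^2$. The second expectation is therefore at most $(2\sqrt2\,\pi\tau^2)^t$.

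For the first expectation, $f_T$ is dominated by the Gaussian density of $Z_T\theta$ given $(w,u,Z)$. Keep only the factors $r<l\le5r$, which exist by (10). The covariance of this Gaussian then dominates $(5r)^{-\alpha}W$, where $W$ is a $t\times t$ Wishart matrix with $4r$ degrees of freedom. By Bartlett's decomposition [12], $\det W$ is a product of independent $\chi^2_{4r-i}$ variables, $0\le i<t$. Hence
$$\mathbb E\|f_T\|_\infty^2\le(5r)^{\alpha t}\prod_{i=0}^{t-1}\frac1{4r-i-2}\le\big(5^\alpha r^{\alpha-1}\big)^t.$$

Thus, for a constant $C_2$ that does not depend on $C_1$,
$$\mathbb E_0\mathcal L^2\le\sum_{0\le t\le10\delta n}\frac1{t!}\Big(C_2\,\mu\,(K\vee t)^{(\alpha-1)/2}\Big)^t.$$
Take $C_1\ge2eC_2$ and apply (11). The terms with $t\le K$ sum to at most $e^K$. Each later term is at most $(eC_2/C_1)^t\le2^{-t}$. ∎

### B.5 End of the proof of Theorem 1

Let $\Pi$ be the orthogonal projector of $\mathbb R^K$ onto $w^\perp$, and let
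$$\mathcal A=\big\{\|\Pi(u-\widehat u)\|_2^2\le c_0(K-1)\lambda_K\big\}.$$
Under $\mathbb P_0$, the vector $u$ is independent of $(w,Z,y)$. A centred ball has the largest Gaussian measure among its translates, so
$$\mathbb P_0(\mathcal A)\le\mathbb P\big(\chi^2_{K-1}\le c_0(K-1)\big)\le(ec_0)^{(K-1)/2}.$$
By Lemma 5, for a small absolute constant $c_0$,
$$\mathbb P(\mathcal A)\le\mathbb P(\mathcal G^c)+\big(\mathbb E_0\mathcal L^2\cdot\mathbb P_0(\mathcal A)\big)^{1/2}\le0.3.\tag{12}$$

It remains to pass to the first coordinate. Given $w$, take any orthogonal map of $\mathbb R^K$ that fixes $w$. Apply it to $u$ and to the first $K$ coordinates of every $z_i$. This preserves the joint law and leaves $y$ unchanged. The matrix $\mathbb E[(u-\widehat u)(u-\widehat u)^\top\mid w]$ therefore commutes with all such maps. It is thus a nonnegative combination of $\Pi$ and $I-\Pi$, and
$$v\ \ge\ \mathbb E\big(u^{(1)}-\widehat u^{(1)}\big)^2\ \ge\ \frac{\mathbb E\big[\Pi_{11}\,\|\Pi(u-\widehat u)\|_2^2\big]}{K-1}.$$

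Finally,
$$\Pi_{11}\ge\frac{(w^{(2)})^2}{(w^{(1)})^2+(w^{(2)})^2}.$$
The variance of $w^{(1)}$ is at most $1$, and that of $w^{(2)}$ is at least $2^{-\alpha}-3^{-\alpha}$. So $\Pi_{11}\ge c$ with probability at least $0.9$. Together with (12), this gives $v\ge c\lambda_K\ge c'\kappa^{-\alpha}$. Lemma 4 and (9) complete the proof. ∎
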